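\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{Clustering of Short Noisy Series via Local Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a matrix pencil procedure for grouping short series according to the complex frequencies they contain. The guarantee of Pogorelyuk and Rowley needs exact data, and series longer than the total number of frequencies in all clusters. For generic amplitudes we reduce the length to $(1+\gamma)k$, where $k$ is the largest number of frequencies in one cluster. The running time is polynomial for each fixed $\gamma>0$, and $O(1/\gamma)$ series per cluster suffice. For undamped frequencies that are $1/K$-separated within each cluster, and random amplitudes, a version of the procedure recovers the clusters exactly from $(1+\gamma)K+3$ samples under adversarial noise of inverse polynomial size. No method succeeds with $K$ samples, and the cluster size is optimal up to a constant factor. We also find the sample threshold for identifying an arbitrary unknown pattern of shared frequencies.
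\end{abstract}

\section{Introduction}

Model-based clustering assigns two series to the same group when they obey the same dynamics \cite{liao}. For sums of damped sinusoids, the dynamics is a finite set of complex frequencies. It can be estimated by the Matrix Pencil method \cite{hua}, by ESPRIT \cite{roy} or by Dynamic Mode Decomposition (DMD) \cite{schmid}.

These methods are usually applied in one of two ways. Each series may be treated separately, in which case a scalar series with $k$ frequencies must have $2k$ samples. Alternatively, all series may be pooled into one pencil. Pogorelyuk and Rowley \cite{pr} proposed the second approach for clustering, and read the clusters from the zeros of the generalized eigenvectors. If the $j$th cluster has $l_j$ frequencies, their main result (Propositions 1 and 2 there) requires $\sum_j l_j+2$ samples per series, at least $l_j$ scalar series in that cluster, and no noise.

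We relax all three requirements by forming pencils from small subsets of the series. With exact data and generic amplitudes, the length may be as small as $\max_j l_j+1$. For scalar series of length at least $(1+\gamma)\max_j l_j$, subsets of at most $1/\gamma+1$ series suffice, so the search takes polynomial time however many clusters there are.

Our main result, Proposition 2, is that subsets of bounded size remain sufficient in the presence of noise. It applies to undamped frequencies which are separated within each cluster. The pooled frequencies may far outnumber the samples, and two clusters may differ in a single frequency. To our knowledge, this is the first polynomial-time guarantee for this model, with an arbitrary number of clusters, that tolerates noise at lengths below both $2\max_j l_j$ and the number of pooled frequencies. Its proof rests on a new lower bound for the smallest singular value of a random block Vandermonde matrix.

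Section~\ref{sec:old} fixes the model and compares earlier methods. Section~\ref{sec:new} states the results and describes the procedure, and section~\ref{sec:ex} works through three examples. The proofs are in the appendices.

\section{\label{sec:old}Comparison Between Pencil and Subspace Methods}

We observe $N$ series with values in $\C^n$ at times $t=0,\ldots,T-1$,
\begin{equation}
y_i(t)=x_i(t)+s_i(t),\qquad x_i(t)=\sum_{a\in S_i}v_{ia}\lambda_a^t .\label{eq:model}
\end{equation}
Here $s_i$ is noise, the frequencies $\lambda_1,\ldots,\lambda_l\in\C$ are distinct, and the amplitudes $v_{ia}\in\C^n$ are nonzero. The supports $S_i$ are nonempty and cover $\{1,\ldots,l\}$. We write $k_i=|S_i|$ and $k=\max_i k_i$.

Series with equal supports form a cluster. The clusters are $I_1,\ldots,I_P$, and the frequencies of $I_j$ form its spectrum $\Lambda_j$, of size $l_j$. Different spectra may overlap or be nested.

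\subsection{The Pooled Pencil}

In \cite{pr}, the coordinates of all series are the rows of one matrix, and deleting its last or first column gives a pencil. Suppose that $s_i=0$, that the $n|I_j|\times l_j$ amplitude matrix of each cluster has rank $l_j$, and that $T\ge\sum_j l_j+2$. Proposition 2 of \cite{pr} states that the pencil has $l$ left eigenvectors in its column space, each vanishing on the series that lack its frequency.

This zero pattern needs care when spectra overlap. Take three scalar series with amplitudes $(1,1,1)$ at $\lambda_1$ and $(0,1,2)$ at $\lambda_2$. The left eigenvector for $\lambda_2$ lies in the span of these two vectors and is orthogonal to the first. It is therefore $(-1,0,1)$, although the first series lacks $\lambda_2$. The amplitude vectors themselves, which are the DMD modes, always have the correct zeros. They are the features that we recover.

\subsection{Single and Multiple Snapshot Methods}

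For one series whose frequencies are $1/K$-separated on the unit circle, Moitra \cite{moitra} proved that the Matrix Pencil method is stable with slightly more than $2K$ samples. Multiple snapshot ESPRIT is analyzed in \cite{li} and, most recently, by Huang and Liu \cite{huang}. These analyses concern one common set of frequencies, and need a window longer than the size of that set. Applied to the pooled data, they require $T>l$.

Stacking shifted windows to make up for a small number of snapshots is known as spatial smoothing \cite{shan}, and Yang \cite{yang} gives non-asymptotic bounds for it. We use the same matrices, but we must also find out which series belong together.

\subsection{Subspace Clustering and Counting Conditions}

The series of one cluster lie in a common subspace, so general subspace clustering also applies when $T>k$. The algebraic method of \cite{vidal} fits a polynomial of degree $P$. Exhaustive search by increasing dimension \cite[Appendix B]{wang} examines subsets of about $k$ series. Neither takes polynomial time when $P$ and $k$ both grow. We borrow the increasing order from \cite{wang}, the validation of a small subset on the remaining data from \cite{ransac}, and the use of Hankel rank to group trajectories from \cite{lub}. Guarantees for mixtures of linear systems, such as \cite{chen,bakshi}, concern randomly driven systems rather than (\ref{eq:model}).

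For a single cluster, generic uniqueness by dimension counting goes back to Wax and Ziskind \cite{wax}. Duarte et al.\ \cite{duarte} obtained Hall-type conditions for ensembles of sparse vectors, with a finite dictionary and Gaussian measurements. Related counts describe local rigidity in dictionary learning with known supports \cite{sitharam}. Proposition 3 below is a counterpart of these results for consecutive samples, arbitrary complex frequencies and unknown supports.

\section{\label{sec:new}Clustering of Short Series}

\subsection{Recovery Guarantees}

A statement holds for \emph{generic} amplitudes if it holds outside a proper algebraic subset of the amplitude space. That subset may depend on the frequencies, which are arbitrary. We begin with exact data.

\medskip
\emph{Proposition 1}: Assume that $s_i=0$ and that
\begin{equation}
n|I_j|\,(T-l_j)>l_j,\qquad j=1,\ldots,P.\label{eq:cluster}
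\end{equation}
Then the following hold for all frequencies and generic amplitudes:
\begin{enumerate}
\item The procedure of section~\ref{sub:impl} returns the clusters, their spectra and all amplitudes exactly, without being given $P$ or the $l_j$.
\item It examines at most $kN^{c_k}$ subsets of the series, where
\[
c_r=\Big\lfloor\frac{r}{n(T-r)}\Big\rfloor+1 .
\]
\end{enumerate}

\emph{Proof}: See Appendix A.

\medskip
The rank hypothesis of \cite{pr} gives $n|I_j|\ge l_j$, so (\ref{eq:cluster}) holds once $T\ge\max_j l_j+2$. The sum in their length requirement is thus replaced by a maximum. If $T\ge(1+\gamma)k$, then $c_k\le1/(n\gamma)+1$, and clusters of size $c_k$ satisfy (\ref{eq:cluster}).

Genericity cannot be dropped. When $k<T<2k$, the subspaces belonging to two disjoint spectra of size $k$ intersect, and a series in the intersection could belong to either cluster.

We now add noise. The distance between $e^{2\pi\mathrm{i}\theta}$ and $e^{2\pi\mathrm{i}\theta'}$ will mean the distance from $\theta-\theta'$ to $\mathbb{Z}$. A set is $\Delta$-separated if its points are at distance at least $\Delta$ from one another. Logarithms are natural.

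\medskip
\emph{Proposition 2}: Let $K\ge2$ and $1\le m\le K$ be integers, and set
\[
T=K+m+2,\qquad c=\lceil72K/(nm)\rceil .
\]
Assume that
\begin{enumerate}
\item[(i)] each $\Lambda_j$ is a $1/K$-separated subset of the unit circle, and $|I_j|\ge2c$;
\item[(ii)] whenever $j'\ne j$ and $l_{j'}\ge l_j$, some point of $\Lambda_{j'}$ is at distance at least $\xi\in(0,1]$ from $\Lambda_j$;
\item[(iii)] the coordinates of the amplitudes are independent, have modulus at most $1$, and have densities on $\C$ bounded by $\rho\ge1$.
\end{enumerate}
For $0<\delta<1$, put
\[
Q=200\,nNT\,\delta^{-1}\exp\big(\log^2(4\rho K/m)\big).
\]
There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following hold for every $\epsilon\le\xi Q^{-C}$ and every noise with $\|s_i(t)\|_\infty\le\epsilon$:
\begin{enumerate}
\item Given $K$, $Q$ and $\epsilon$, the noisy version of the procedure returns the clusters and the numbers $l_j$ exactly. It examines at most $KN^c$ subsets.
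\item It returns every frequency and amplitude with error at most $Q^C\epsilon$.
\end{enumerate}

\emph{Proof}: See Appendix B.

\medskip
Distinct spectra always satisfy (ii) for some $\xi>0$, and the noise may depend on the amplitudes. For fixed $\rho$ and $m=\lceil\gamma K\rceil$ with fixed $\gamma\in(0,1]$, we have
\[
T\le(1+\gamma)K+3,\qquad c=O(1/\gamma),\qquad Q=O(nNT/\delta).
\]
The running time is then polynomial and the admissible noise is inverse polynomial.

Neither the length nor the cluster size can be reduced by much. Proposition 2 allows $T=K+3$, while no method can find the clusters when $T\le K$. It asks for $O(1+K/(nm))$ series per cluster, while no method can find the frequencies with fewer than $(K-1)/(n(2m+6))$. Both lower bounds are proved at the end of Appendix B.

Finally, shared frequencies can make recovery possible when (\ref{eq:cluster}) fails, even if every cluster is a single series. For a set $A$ of frequency indices, let $\Gamma(A)=\{i:S_i\cap A\ne\emptyset\}$. Define the \emph{surplus}
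\begin{equation}
\varsigma=\min_{A\ne\emptyset}\Big(n\sum_{i\in\Gamma(A)}(T-k_i)-|A|\Big).\label{eq:surplus}
\end{equation}
A \emph{model} is a choice of supports, frequencies and amplitudes as in (\ref{eq:model}), up to relabeling of the frequencies. Its \emph{size} is its number of parameters, $l+n\sum_ik_i$.

\medskip
\emph{Proposition 3}: Let $T>k$. Then the following hold:
\begin{enumerate}
\item Suppose $\varsigma>0$. For all frequencies and generic amplitudes, the true model is the unique model of least size that produces $x_1,\ldots,x_N$. Moreover, there are $\epsilon_0,C'>0$, depending on the true model, with this property. If $\|s_i(t)\|_\infty\le\epsilon\le\epsilon_0$, then every model of least size that fits the data within $\epsilon$ has the true supports, and its parameters have error at most $C'\epsilon$.
\item Suppose $\varsigma<0$. Then infinitely many models with the true supports produce the same $x_1,\ldots,x_N$.
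\item Suppose $\varsigma=0$, with the minimum attained at $A$. For almost all frequencies and amplitudes, and every permutation of the supports among the series in $\Gamma(A)$, some model with the permuted supports produces the same $x_1,\ldots,x_N$.
\end{enumerate}

\emph{Proof}: See Appendix C.

\medskip
Each additional sample raises $\varsigma$ by at least $n$. Hence, if $T>k$ samples determine the frequencies when the supports are known, then $T+1$ samples determine them when the supports are unknown. For $P\ge2$ disjoint spectra of equal size, and clusters of equal size at least two, parts 2 and 3 show that (\ref{eq:cluster}) is also necessary.

\subsection{\label{sub:impl}Implementation}

For a set $J$ of series, let $H_J(L)$ be the matrix whose rows are all the windows of $L$ consecutive samples of all coordinates of $y_i$, $i\in J$. It has $n|J|(T-L+1)$ rows. For $f(z)=f_0+\cdots+f_rz^r$, regarded as a filter of length $r+1$ even if $f_r=0$, write
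\[
(f*y)(t)=\sum_{s=0}^rf_s\,y(t+s),\qquad0\le t<T-r.
\]
We start with $r=1$ and all series unassigned, and stop when all are assigned.

\emph{Step 1}: Choose a set $J$ of $c_r$ unassigned series which has not been examined for this $r$. If there is none, increase $r$ by one and repeat.

\emph{Step 2}: If $H_J(r+1)$ has full column rank, return to Step 1. Otherwise let $f$ be a nonzero vector in its kernel.

\emph{Step 3}: Form a new cluster from the unassigned series with $f*y_i=0$.

\emph{Step 4}: Let $X$ and $Y$ be $H_J(r+1)$ without its last and first column, respectively. The spectrum of the cluster consists of the eigenvalues of $X^+Y$.

\emph{Step 5}: Fit the amplitudes of each series in the cluster by least squares. All its other features are set to zero. Return to Step 1.

\medskip
The noisy version uses subsets of size $c$ and windows of length $L=K+3$. Let $\tilde w_i$ be the first window of the first coordinate of $y_i$. Put $\tau=Q^{C_1+3}\epsilon$, where $C_1$ is the absolute constant of Lemma 3 in Appendix B. Steps 2--4 are replaced as follows, and Step 5 uses the first $L$ samples.

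\emph{Step 2$'$}: Compute the SVD of $\tilde H=H_J(L)$. Return to Step 1 unless
\begin{equation}
\sigma_r(\tilde H)\ge Q^{-C_1},\qquad\sigma_{r+1}(\tilde H)\le Q\epsilon .\label{eq:gap}
\end{equation}
Let $\tilde U$ be the row space of its rank $r$ truncation.

\emph{Step 3$'$}: Let $F$ be the set of unassigned series with $\dist(\tilde w_i,\tilde U)\le\tau$. If $|F|<2c$, return to Step 1. Otherwise accept $F$ as a cluster.

\emph{Step 4$'$}: Let the rows of $\tilde E$ be an orthonormal basis of $\tilde U$, and let $X$ and $Y$ be $\tilde E$ without its last and first column. The estimated spectrum consists of the eigenvalues of $YX^+$.

\section{\label{sec:ex}Examples}

\subsection{A Small Set of Real Sinusoids}

The first example in \cite{pr} has clusters of $6$, $6$ and $11$ real scalar series, with $2$, $2$ and $4$ complex frequencies. Conjugate symmetric amplitudes form a real form of the amplitude space, so almost all of them are generic. Without noise, the pooled guarantee needs $10$ samples and separate treatment needs $8$. Condition (\ref{eq:cluster}) holds with $5$. Four samples cannot suffice, since any four frequencies would fit the third cluster.

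\subsection{Many Crowded Spectra}

Let $n=1$, and let each of $P$ spectra consist of $k=0.9K$ points that are $1/K$-separated. Proposition 2 applies with $m=\lceil K/10\rceil$, so that $T$ is about $1.22k$ for large $K$. It uses subsets of at most $720$ series, whatever the values of $k$ and $P$. With exact data, subsets of at most $10$ suffice. Separate treatment needs $2k$ samples, and the pooled guarantee needs $Pk+2$.

\subsection{Series with Pairwise Different Supports}

Let $n=1$, $2\le k\le l-2$ and $T=k+1$. Take the $l$ supports $\{i,\ldots,i+k-1\}$ modulo $l$, and one further support of size $k$. A nonempty proper set $A$ meets at least $|A|+1$ of the cyclic supports, and the full set meets all $l+1$ supports. Thus $\varsigma>0$. All frequencies and supports are identifiable from $k+1$ samples, although no two series have the same spectrum.

\section{Conclusions}

The length needed to cluster sums of exponentials is governed by the largest single spectrum. Pencils built from boundedly many series come within any fixed factor $1+\gamma$ of this length in polynomial time. For undamped separated spectra, they come within the same factor of the resolution limit $K$ while tolerating inverse polynomial noise.

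The exponent of the running time grows like $1/\gamma$, and we have not optimized the constants in Proposition 2. For damped or unseparated frequencies, our noise guarantee is the qualitative one of Proposition 3. We do not know an efficient algorithm that attains the threshold of that proposition for general supports.

\section*{Appendix A}

We allow roots at infinity by reading the factor $z-\infty$ as $1$. Every nonzero filter of length $r+1$ is then a multiple of a product of $r$ factors $z-\mu$. We will use the identity
\begin{equation}
(f*x_i)(t)=\sum_{a\in S_i}v_{ia}f(\lambda_a)\lambda_a^t .\label{eq:filter}
\end{equation}
Say that $f$ \emph{covers} $i$ if $f(\lambda_a)=0$ for all $a\in S_i$. The next lemma bounds how many series can be annihilated without being covered.

\medskip
\emph{Lemma 1}: Fix the supports and frequencies. For generic amplitudes, the following holds for every list $\mu_1,\ldots,\mu_{l'}\in\C\cup\{\infty\}$, repetitions allowed, and every set $J$ of series. For $i\in J$, let $S_i'\subset\{1,\ldots,l'\}$ have size $k_i'<T$, and let $f_i=\prod_{e\in S_i'}(z-\mu_e)$, of length $k_i'+1$. Suppose that $f_i*x_i=0$ and that $f_i$ does not cover $i$, for all $i\in J$. Then
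\[
n\sum_{i\in J}(T-k_i')\le b,
\]
where $b$ is the number of indices $e$ with $\mu_e\notin\{\lambda_1,\ldots,\lambda_l\}$.

\emph{Proof}: Exclude amplitudes that have a zero coordinate. Unused entries of the list may be deleted, so we can assume $l'\le NT$. There are then finitely many ways to choose $J$, the sets $S_i'$, and which entries equal which $\lambda_a$ or $\infty$. Fix a choice that violates the inequality. The remaining $b'\le b$ entries range over $\Omega=(\C\setminus\{\lambda_1,\ldots,\lambda_l\})^{b'}$.

On $\Omega$, the nonempty set $D_i=\{a\in S_i:f_i(\lambda_a)\ne0\}$ is constant. By (\ref{eq:filter}), each coordinate of $(v_{ia})_{a\in D_i}$ solves a Vandermonde system with $T-k_i'$ rows and nonzero column scalings. If $|D_i|\le T-k_i'$, these amplitudes vanish, which we have excluded. Otherwise the system has rank $T-k_i'$.

Different series and coordinates involve different unknowns. The solutions $(\mu,v)$ therefore form an algebraic vector bundle over $\Omega$, of total dimension
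\[
b'+n\sum_{i=1}^Nk_i-n\sum_{i\in J}(T-k_i')<n\sum_{i=1}^Nk_i .
\]
Its projection to the amplitude space lies in a proper algebraic subset. $\square$

\medskip
\emph{Proof of Proposition 1}:

We show by induction that, at order $r$, the unassigned series form a union of whole clusters with $l_j\ge r$. By (\ref{eq:cluster}), $k<T$, so we only need to consider $r<T$.

Suppose Step 2 finds a kernel vector $f$. Apply Lemma 1 to its $r$ roots, with $f_i=f$. Since $nc_r(T-r)>r\ge b$, the filter covers some $i\in J$, say $i\in I_j$. As $l_j\ge r$, this forces $l_j=r$ and makes $f$ a multiple of $p_j=\prod_{\lambda\in\Lambda_j}(z-\lambda)$.

Now $b=0$, so Lemma 1 shows that $f$ covers every series it annihilates. An unassigned series covered by $p_j$ has at least $r$ frequencies, and so belongs to $I_j$. Conversely, $p_j$ annihilates all of $I_j$. Hence $J\subset I_j$, and Step 3 returns exactly $I_j$.

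Every kernel vector is a multiple of $p_j$, whose leading coefficient is nonzero. Therefore $X$ has full column rank, and $X^+Y$ is the companion matrix of $p_j$. This gives the spectrum. The amplitudes then solve a Vandermonde system of full column rank.

Finally, a cluster with $l_j=r$ has at least $c_r$ members by (\ref{eq:cluster}), and any $c_r$ of them pass Step 2. It is therefore removed before $r$ increases, which completes the induction. The procedure stops at $r=k$, and $c_r\le c_k$ gives the number of subsets. $\square$

\section*{Appendix B}

Montgomery and Vaughan \cite[Theorem 1]{mv} proved that, for real numbers $\theta_a$ which are $\Delta$-separated modulo $1$,
\[
\Big|\sum_{a\ne b}\frac{u_a\bar u_b}{\sin\pi(\theta_a-\theta_b)}\Big|\le\Delta^{-1}\|u\|_2^2 .
\]
Expand the square below, sum the geometric series, and apply this inequality to each of the two resulting terms. For $\Delta$-separated points $\lambda_a$ on the unit circle, we obtain
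\begin{equation}
\sum_{t=0}^{M-1}\Big|\sum_au_a\lambda_a^t\Big|^2\ge(M-\Delta^{-1})\|u\|_2^2 .\label{eq:mv}
\end{equation}
Put $e(\lambda)=(1,\lambda,\ldots,\lambda^{L-1})$ with $L=K+3$, and let $V_j$ be the span of $e(\lambda)$, $\lambda\in\Lambda_j$. Note that separation gives $l_j\le K$.

\medskip
\emph{Lemma 2}: If $|\lambda|=1$ and $\lambda$ is at distance at least $\xi$ from $\Lambda_j$, then $\dist(e(\lambda),V_j)\ge\xi/K$.

\emph{Proof}: At most two points of $\Lambda_j$ are at distance less than $1/K$ from $\lambda$. The other points, together with $\lambda$, are $1/K$-separated. By (\ref{eq:mv}) with $M=K+1$, some polynomial of degree at most $K$ and coefficient norm at most $1$ equals $1$ at $\lambda$ and vanishes at those other points.

Multiply it by $z-\lambda'$ for each omitted point $\lambda'$. Each factor at most doubles the norm, and its modulus at $\lambda$ is at least four times the distance from $\lambda$ to $\lambda'$. If two points were omitted, one is at distance at least $1/(2K)$. The product $f$ has degree less than $L$, vanishes on $\Lambda_j$, and satisfies $|f(\lambda)|\ge(\xi/K)\|f\|_2$. Its coefficients define a functional that vanishes on $V_j$, which proves the claim. $\square$

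\medskip
The next lemma is the main estimate. The number of blocks must not grow with $K$ when $K/m$ is fixed, since it becomes the exponent of the running time. We use the method of nets and small ball probabilities \cite{rv}, after localizing in frequency with a filter.

\medskip
\emph{Lemma 3}: Let $1\le m\le K$, $q=K/m$ and $g\ge72q$. Let the points $\lambda_a$ be $1/K$-separated on the unit circle. Let $v_{ha}$, $1\le h\le g$, be independent, of modulus at most $1$, with densities bounded by $\rho\ge1$. Define
\[
B_{(h,t),a}=v_{ha}\lambda_a^t,\qquad0\le t<m .
\]
There is an absolute constant $C_1$ such that, if $Q\ge200K$ and $\log Q\ge\log^2(4\rho q)$, then with probability at least $1-Q^{-2}$,
\[
\|Bu\|_2\ge2Q^{-C_1}\|u\|_2\quad\text{for all }u.
\]

\emph{Proof}: Let $m'=\lceil m/2\rceil$, and let $B'$ consist of the rows of $B$ with $t<m'$. Write $\Phi(z)=\sum_a\log\max(1,|z_a|)$.

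\emph{Step 1: one vector.} Each point has at most $8q$ others at distance less than $2/m'$. Greedy coloring splits the points into at most $9q$ classes, each $2/m'$-separated. Fix $z$ and $R>0$, a class $D$ and an index $h$, and condition on $v_{ha}$ for $a\notin D$. Consider the event
\[
\max_{t<m'}\Big|\sum_av_{ha}z_a\lambda_a^t\Big|\le R .
\]
If two values $v,v'$ of the remaining variables both satisfy it, then (\ref{eq:mv}) gives $|v_a-v_a'||z_a|\le3R$ for all $a\in D$. Its probability is therefore at most
\[
\prod_{a\in D}\min\big(1,\,9\pi\rho R^2/|z_a|^2\big).
\]
Choose the class that contributes most to $\Phi(z/(6\rho R))$, and use independence over $h$. Since $2g/(9q)\ge16$,
\begin{equation}
\Pr\big(\|B'z\|_\infty\le R\big)\le\exp\big(-16\,\Phi(z/(6\rho R))\big).\label{eq:ball}
\end{equation}

\emph{Step 2: vectors with a given small support.} Fix a set $E$ of at most $\nu$ indices, where $\nu\ge2$, and put $Z=12\rho\nu$. Call a vector $z$ of Gaussian integers supported on $E$ \emph{balanced} if
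\[
\Phi(z/Z)\ge\log Q,\qquad\Phi(Zz)\le3\Phi(z/Z).
\]
For such $z$ and $R=2\nu$, the bound (\ref{eq:ball}) is at most $Q^{-4}\prod_{z_a\ne0}(Z|z_a|)^{-4}$. The sum of $|\zeta|^{-4}$ over nonzero Gaussian integers is less than $7$. A union bound shows that, except with probability $Q^{-4}(1+7Z^{-4})^\nu\le2Q^{-4}$,
\begin{equation}
\|B'z\|_\infty>2\nu\quad\text{for every balanced }z.\label{eq:balanced}
\end{equation}

Assume (\ref{eq:balanced}), and let $u$ be supported on $E$ with $\|u\|_\infty=1$. Put $\phi_j=\Phi(QZ^{3j}u)$ and $j_0=\lceil3\log Z\rceil$. Then $\phi_0\ge\log Q$, while $Z\ge24$ gives
\[
\phi_{j_0}\le\nu(\log Q+3j_0\log Z)\le Z(1+j_0^2)\log Q\le Z^3\log Q<3^{j_0}\log Q .
\]
Hence $\phi_{j+1}\le3\phi_j$ for some $j<j_0$.

Let $M=QZ^{3j+2}$, and obtain $z$ from $Mu$ by rounding real and imaginary parts toward zero. Then $\Phi(Zz)\le\phi_{j+1}$. If $QZ^{3j}|u_a|\ge1$, then $|z_a|\ge M|u_a|/2$, so $|z_a|/Z\ge QZ^{3j}|u_a|$. Thus $\Phi(z/Z)\ge\phi_j\ge\log Q$, and $z$ is balanced. The rounding changes each entry of $B'z$ by at most $\sqrt2\,\nu$. Therefore
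\begin{equation}
\|B'u\|_\infty\ge(2-\sqrt2)\nu/M\ge1/M\ge Q^{-1}\exp(-10\log^2Z).\label{eq:local}
\end{equation}

\emph{Step 3: localization.} Let $w=\lceil C_2\log Q\rceil$, with an absolute constant $C_2$ chosen below, and let $d=\lceil m/(2w)\rceil$. For each index $b$, define
\[
W_b(z)=\Big(\frac1d\sum_{s=0}^{d-1}(z/\lambda_b)^s\Big)^w,
\]
and let $E_b$ index the points at distance less than $1/d$ from $\lambda_b$. Then $|E_b|\le2K/d+1\le\nu:=5qw$. The polynomial $W_b$ has degree at most $m-m'$, the moduli of its coefficients sum to $1$, and $W_b(\lambda_b)=1$. At a point at distance $\theta$ from $\lambda_b$, its modulus is at most $(2d\theta)^{-w}$. Hence $|W_b(\lambda_a)|\le2^{-w}$ for $a\notin E_b$.

Except with probability $2KQ^{-4}\le Q^{-2}$, (\ref{eq:local}) holds for all the sets $E_b$. Given $u$ with $\|u\|_\infty=|u_b|=1$, put $u_a'=W_b(\lambda_a)u_a$. Each entry of $B'u'$ is a combination of entries of $Bu$ with the coefficients of $W_b$, so $\|B'u'\|_\infty\le\|Bu\|_\infty$. The restriction of $u'$ to $E_b$ has maximum norm $1$. Consequently
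\[
\|Bu\|_\infty\ge Q^{-1}\exp(-10\log^2Z)-K2^{-w},\qquad Z=60\rho qw .
\]
By assumption, $\log^2Z\le2\log Q+2\log^2(15w)$. Choose $C_2$ so large that $22\log Q+20\log^2(15w)\le w\log2$ for all $Q\ge200$. The first term is then at least $2K2^{-w}$. It follows that $\|Bu\|_2\ge2^{-w}\|u\|_2$, and we may take $C_1=C_2+1$. $\square$

\medskip
\emph{Proof of Proposition 2}:

Let $H_J$ and $w_i$ be the noise-free versions of $\tilde H=H_J(L)$ and $\tilde w_i$. Each coordinate of a series contributes $m$ rows, and
\[
\|\tilde H-H_J\|\le Q\epsilon,\qquad\|\tilde w_i-w_i\|\le\sqrt L\,\epsilon,\qquad\|w_i\|\le T^2 .
\]
Let $U_{J,r}$ be a dominant $r$-dimensional row subspace of $H_J$, with ties broken by a fixed measurable rule. It depends only on the amplitudes in $J$. Write $\Pi_U$ for the orthogonal projector onto $U$. We take $C\ge C_1+11$, so that
\begin{equation}
Q^5\tau\le\xi Q^{-3}<Q^{-2}\xi/K.\label{eq:small}
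\end{equation}

\emph{The good event.} For a subspace $U$, put $G_i(U)=\max_{a\in S_i}\dist(e(\lambda_a),U)$. Call $i$ \emph{faithful} to $U$ if $\dist(w_i,U)\ge Q^{-2}G_i(U)$. Fix $U$, and condition on all amplitudes in $w_i$ except one at which the maximum is attained. Unfaithfulness confines that amplitude to a disc of radius $Q^{-2}$. It therefore has probability at most $\pi\rho Q^{-4}\le Q^{-3}$.

Fix a subset $J_j\subset I_j$ of size $c$ in each cluster, and consider three events:
\begin{enumerate}
\item[(a)] $\sigma_{l_j}(H_{J_j})\ge2Q^{-C_1}$ for every $j$;
\item[(b)] every series is faithful to every $V_j$;
\item[(c)] for every $r\le K$ and all disjoint sets $J,J'$ of size $c$, some $i\in J'$ is faithful to $U_{J,r}$.
\end{enumerate}
We have $H_{J_j}=BV$, where $B$ is as in Lemma 3 with $g=nc$, and $V$ has rows $e(\lambda)$, $\lambda\in\Lambda_j$. By (\ref{eq:mv}), $\sigma_{l_j}(V)\ge1$. So (a) fails with probability at most $NQ^{-2}$. Event (b) fails with probability at most $N^2Q^{-3}$. Conditioning on the amplitudes in $J$ and using independence within $J'$, we see that (c) fails with probability at most $KN^{2c}Q^{-3c}$. Each bound is at most $1/Q$, and $3/Q\le\delta$.

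These events do not involve the noise, and we assume them from now on. By (b), assumption (ii) and Lemma 2,
\begin{equation}
\dist(w_i,V_j)\ge Q^{-2}\xi/K\quad\text{if }i\notin I_j\text{ and }k_i\ge l_j.\label{eq:far}
\end{equation}

\emph{The effect of the noise.} Suppose that $(J,r)$ passes (\ref{eq:gap}), and put $U=U_{J,r}$. Then $\sigma_{r+1}(H_J)\le2Q\epsilon$, so $\|\tilde H(I-\Pi_U)\|\le3Q\epsilon$. Every unit vector of $\tilde U$ is a combination of the rows of $\tilde H$ with coefficient norm at most $Q^{C_1}$. Since $U$ and $\tilde U$ have equal dimensions,
\begin{equation}
\|\Pi_{\tilde U}-\Pi_U\|\le3Q^{C_1+1}\epsilon,\qquad\big|\dist(\tilde w_i,\tilde U)-\dist(w_i,U)\big|\le\tau\label{eq:pert}
\end{equation}
for all $i$.

\emph{The clusters.} As in Appendix A, assume inductively that the unassigned series at order $r$ form whole clusters with $l_j\ge r$.

First let $J\subset I_j$, where $l_j=r$, and suppose that $J$ passes (\ref{eq:gap}). Then $H_J$ has rank $r$, so $U=V_j$. By (\ref{eq:pert}), $F$ contains $I_j$. By (\ref{eq:small}), (\ref{eq:far}) and (\ref{eq:pert}), it contains nothing else. Thus $I_j$ is accepted. By (a), the subset $J_j$ does pass (\ref{eq:gap}).

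Conversely, suppose that some $J$ leads to an accepted set $F$. Choose $J'\subset F\setminus J$ of size $c$. By (c), some $i\in J'$ is faithful to $U$, and we let $I_j$ be its cluster. By (\ref{eq:pert}), $G_i(U)\le2Q^2\tau$. By (\ref{eq:mv}), every unit vector of $V_j$ is then within $2\sqrt KQ^2\tau\le Q^3\tau<1$ of $U$. Hence $l_j\le r$. So $l_j=r$ and $\|\Pi_{V_j}-\Pi_U\|\le Q^3\tau$.

For $i'\in J$, the vector $w_{i'}$ is a row of $H_J$, and so is within $2Q\epsilon$ of $U$. Therefore
\[
\dist(w_{i'},V_j)\le2Q\epsilon+Q^3\tau T^2\le Q^5\tau .
\]
By (\ref{eq:small}) and (\ref{eq:far}), $i'\in I_j$. Thus $J\subset I_j$, and the first case gives $F=I_j$.

The sets accepted at order $r$ are therefore exactly the clusters with $l_j=r$. This completes the induction. The procedure stops by order $K$, which proves part 1.

\emph{The parameters.} Write $O_*(\epsilon)$ for a quantity of norm at most $Q^{C_3}\epsilon$, with $C_3$ absolute, and take $C$ sufficiently large. For an accepted cluster, (\ref{eq:pert}) shows that $E=\tilde E\Pi_{V_j}$ equals $\tilde E+O_*(\epsilon)$. In particular, its singular values lie in $[1/2,1]$. Write $E=RV$, with $V$ as above. Then $\|R\|\le1$ and $\|R^{-1}\|\le2T$.

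Let $V_0$ be $V$ without its last column, so that $\sigma_r(V_0)\ge1$ by (\ref{eq:mv}). Let $\Lambda$ be the diagonal matrix of the frequencies in $\Lambda_j$. Then
\[
X=RV_0+O_*(\epsilon),\qquad Y=R\Lambda V_0+O_*(\epsilon),\qquad\sigma_r(RV_0)\ge1/(2T).
\]
It follows that $R^{-1}YX^+R=\Lambda+O_*(\epsilon)$. The diagonal entries of $\Lambda$ differ by at least $4/K$, so the Gershgorin discs of this matrix are disjoint. There is thus exactly one eigenvalue within $O_*(\epsilon)$ of each frequency.

The estimated Vandermonde matrix is then $V+O_*(\epsilon)$, with smallest singular value at least $1/2$. Least squares gives the amplitudes within $O_*(\epsilon)$. $\square$

\medskip
\emph{The lower bounds}:

For the length, take the $K$th roots of unity as one spectrum and their rotation by $e^{\pi\mathrm{i}/K}$ as another. Give them independent standard complex Gaussian amplitudes. If $T\le K$, every coordinate of every series is a circular Gaussian vector with covariance $KI$. The data then carry no information about the partition. Truncating the amplitudes at a high level changes this law by an arbitrarily small amount in total variation, and after rescaling, (iii) holds for some $\rho$.

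For the cluster size, take one cluster whose $K-1$ frequencies range over a small neighborhood of an equispaced set on the circle. All these spectra satisfy the separation condition. The map from parameters to exact data is real analytic, from dimension $(K-1)(1+2nN)$ to dimension $2nN(K+m+2)$. If $2nN(m+3)<K-1$, the first dimension is larger.

By the constant rank theorem, the map is then locally a projection with fibers of positive dimension, outside a null set. It is injective on the set of parameters where a given measurable procedure returns the true frequencies. By Fubini's theorem, that set is null. For almost every spectrum in the neighborhood, the procedure therefore succeeds with probability zero.

\section*{Appendix C}

\emph{Proof of Proposition 3}:

We first show that, if $\varsigma\ge0$, the map $(\lambda,v)\mapsto x$ has an injective differential for generic $v$. Let $(\dot\lambda,\dot v)$ be in its kernel, and apply the filter $p_i=\prod_{a\in S_i}(z-\lambda_a)$ to the $i$th series. This gives
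\begin{equation}
\sum_{a\in S_i}v_{ia}\,p_i'(\lambda_a)\,\dot\lambda_a\,\lambda_a^t=0,\qquad0\le t<T-k_i .\label{eq:jac}
\end{equation}
Give each coordinate of the $i$th series a capacity of $T-k_i$. By Hall's theorem and $\varsigma\ge0$, each index $a$ can be assigned to a coordinate of a series with $a\in S_i$, within these capacities. Set the assigned amplitude coordinates to $1$ and the others to $0$. Then (\ref{eq:jac}) splits into Vandermonde systems of full column rank. A maximal minor of (\ref{eq:jac}) is thus a nonzero polynomial in $v$. Where it does not vanish, $\dot\lambda=0$, and then $\dot v=0$.

\emph{Part 1.} We prove uniqueness in a larger class, which is closed under limits. Take any list $\mu_1,\ldots,\mu_{l'}\in\C\cup\{\infty\}$ and supports $S_i'$ of sizes $k_i'$. Suppose that the filters $f_i=\prod_{e\in S_i'}(z-\mu_e)$ satisfy $f_i*x_i=0$ whenever $k_i'<T$. Every model that produces $x$ has this property.

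Let $A$ index the true frequencies missing from the list, let $b$ be as in Lemma 1, and let $J$ be the set of $i$ not covered by $f_i$. Then $\Gamma(A)\subset J$ and $l'\ge l-|A|+b$, and $k_i'\ge k_i$ for $i\notin J$. Lemma 1 gives $b\ge n\sum_{i\in J}(T-k_i')$, because the terms with $k_i'\ge T$ are nonpositive. The difference of the two sizes is therefore
\[
l'-l+n\sum_i(k_i'-k_i)\ge b-|A|+n\sum_{i\in J}(k_i'-k_i)\ge n\sum_{i\in J}(T-k_i)-|A| .
\]
If $J\ne\emptyset$, the right side is positive: this follows from $\varsigma>0$ when $A\ne\emptyset$, and from $T>k$ otherwise. If the size does not exceed the true size, then $J$ and $A$ are empty, $l'=l$ and $k_i'=k_i$. The list is then a permutation of the true frequencies, and the supports agree. The amplitudes agree as well, since $T>k$.

For stability, consider any sequence of noise levels $\epsilon\to0$ and corresponding models of least size. Their sizes do not exceed the true size, and their signals are within $2\epsilon$ of $x$. Along a subsequence the supports are fixed and the frequencies converge in $\C\cup\{\infty\}$. Normalize each linear factor to have unit coefficient norm. The annihilation equations then pass to the limit.

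By the uniqueness just proved, these supports are the true ones and the frequencies converge to the true ones. The amplitudes converge too, since the limiting Vandermonde matrices have full column rank. Hence, for small $\epsilon$, every model of least size has the true supports and lies in any prescribed neighborhood of the true parameters. The injective differential now gives the bound $C'\epsilon$.

\emph{Part 2.} Let $A$ attain the minimum in (\ref{eq:surplus}), and fix the frequencies outside $A$. The conditions $p_i*x_i=0$, $i\in\Gamma(A)$, are fewer than $|A|$ polynomial equations in the $|A|$ remaining frequencies. The true frequencies solve them, and no complex solution of such a system is isolated. At a nearby solution the frequencies are still distinct. Each $x_i$ satisfies the corresponding recurrence, and so is a sum of those exponentials. Its amplitudes are close to the true ones, and hence nonzero.

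\emph{Part 3.} Again fix the frequencies outside $A$. Consider the polynomial map from the frequencies in $A$ and the amplitudes of the series in $\Gamma(A)$ to those series. Since $A$ attains $\varsigma=0$, its domain and target have the same dimension. Its differential is generically injective, as shown above.

The image of the parameters with distinct frequencies and nonzero amplitudes therefore contains a dense Zariski open set $O$. The data which remain in $O$ under all permutations of the series form another such set, and its preimage has full measure. For parameters in that preimage, every permutation of the supports can be fitted. The series outside $\Gamma(A)$ do not involve the frequencies in $A$, and are unaffected. Fubini's theorem over the remaining parameters completes the proof. $\square$

\end{document}
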